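# A Pointwise Proof of the Error Bounds for Wavelet Transform Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A short, self-contained proof is given of the error bounds of DeVore, Jawerth, and Lucier for quantized wavelet expansions on the unit square. If a function has Besov smoothness $\alpha$ in $L^q$, $1/q=\alpha/2+1/p$, measured by differences whose order matches that of the wavelet, then threshold quantization leaving $\mathcal N$ nonzero coefficients has $L^p$ error $O(\mathcal N^{-\alpha/2})$. The proof assigns one resolution to each point and obtains both the number of coefficients and the error from geometric series. For near-best piecewise constant decompositions, one further inequality settles all $\alpha>0$ and $0<p<\infty$. A sampling argument, which replaces Whitney's theorem, extends the proof to near-best decompositions based on a bounded, compactly supported refinable function with independent translates and, for $1<p<\infty$, to bounded, compactly supported orthogonal wavelets.**

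*Index Terms*—**Wavelets, quantization, nonlinear approximation, Besov spaces.**

## I. Introduction

A wavelet coder expands an image, regarded as a function $f$ on the unit square $I$, in a series

$$f=\sum_{k\ge0}\sum_j c_{j,k}\phi_{j,k}, \tag{1.1}$$

where $\phi_{j,k}$ lives on a square of side about $2^{-k}$. It then discards the small terms and rounds the others. The main theorem of DeVore, Jawerth, and Lucier [7] bounds the number of surviving terms and the $L^p(I)$ error by a Besov norm of $f$. It is stated there twice, as Theorem 1 for general wavelets and as Theorem 6 for piecewise constants. In this paper we give an elementary proof of both forms. The inverse theorem and the results on $n$-widths quoted in [7] are separate statements, and we do not treat them.

The proof in [7] covers piecewise constants with $p\le1$ and $\alpha<2/p$. It relies on a norm equivalence and an embedding theorem of DeVore and Popov [9], and the other cases are referred to DeVore, Jawerth, and Popov [8]. The simplest complete argument that we know uses a lemma of Temlyakov [20]; see DeVore [6, Section 7] and Garrigós and Hernández [14]. Lucier's notes [16] give an introductory account of the piecewise constant theory. That argument has three steps.

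1) Show that the numbers $\|c_{j,k}\phi_{j,k}\|_{L^p(I)}$ belong to $\ell^q$ and that (1.1) converges.
2) Show that a sum of $n$ terms, each of norm at most $\delta$, has norm at most $C\delta n^{1/p}$.
3) Group the terms of the error by size, apply 2) to each group, and add the results.

For wavelets of higher order, step 1) rests on Whitney's theorem in $L^q$, including the range $q<1$ [19].

We work instead at one point $x$ at a time. Suppose that the coefficients of level $k$ at $x$ are at most $2^{-k\alpha}g(x)$. The quantization step at level $k$ is about $\epsilon2^{2k/p}$. One bound decreases geometrically and the other increases, so they cross at a single frequency $R(x)$. No term of much higher frequency survives at $x$, and the error at $x$ is at most a multiple of the step at the crossing. Both estimates of the theorem thereby reduce to $\int_I R^2$. For piecewise constants, $g$ can be written down at once, and none of the three steps is needed. For higher order we prove step 1) directly, by linear algebra on a finite grid.

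Section II describes the decompositions and states the theorems. Section III presents the two lemmas and relates them to earlier work. All proofs are in the Appendix, where the first two make up the whole piecewise constant case.

## II. Wavelet Expansions and Their Compression

### A. Smoothness Spaces

Squares are half open, with sides parallel to the axes, and $I:=[0,1)^2$. We write $\|\cdot\|_p$ for $\|\cdot\|_{L^p(I)}$ and $I_{j,k}:=2^{-k}(j+I)$ for the dyadic subsquares of $I$ of level $k$. Throughout,

$$0<p<\infty,\qquad \alpha>0,\qquad \frac1q=\frac\alpha2+\frac1p. \tag{2.1}$$

For an integer $r\ge1$, let $\Pi_r$ be the space of polynomials of total degree less than $r$, and set

$$\Delta_h^rf(x):=\sum_{i=0}^r(-1)^{r-i}\binom ri f(x+ih),\qquad \omega_r(f,t)_q:=\sup_{|h|\le t}\|\Delta_h^rf\|_q .$$

The norm of $\Delta_h^rf$ on a square is always taken over those $x$ for which $x$ and $x+rh$ both lie in that square. The space $B_q^{\alpha,r}(L^q(I))$ has the quasi-norm

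$$\|f\|_{\alpha,r}:=\|f\|_q+\left(\int_0^\infty[t^{-\alpha}\omega_r(f,t)_q]^q\frac{dt}t\right)^{1/q}.$$

When $r>\alpha$, it is the Besov space $B_q^\alpha(L^q(I))$. We fix an everywhere finite Borel representative of $f$.

### B. Decompositions

Call an indexed family of squares $J_{j,k}\subset I$, $k\ge0$, *regular* if, for some $L\ge1$, the squares of each level $k$ have a common side $\ell_k\in[2^{-k},L2^{-k}]$ and satisfy $\sum_j\chi_{J_{j,k}}\le L$. Call the functions $\phi_{j,k}$ *localized* if, for such a family, $|\phi_{j,k}|\le L\chi_{J_{j,k}}$ on $I$, and $|\phi_{j,k}|\ge1/L$ on a subset of $I$ of measure at least $4^{-k}/L$. Then, for every fixed $p$,

$$\|\phi_{j,k}\|_p\approx2^{-2k/p}. \tag{2.2}$$

For example, if $\phi$ is bounded and compactly supported, the functions $\phi(2^k\cdot-j)$ that are not zero almost everywhere on $I$ are localized. For these we take each $J_{j,k}$ to be a union of dyadic squares of level $k$.

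We consider the three kinds of decomposition in [7]. Below, $A$ is a fixed constant.

*1) Piecewise constants.* Let $\phi_{j,k}:=\chi_{I_{j,k}}$ and $J_{j,k}:=I_{j,k}$. Choose numbers $d_{j,k}$ with

$$\|f-d_{j,k}\|_{L^q(I_{j,k})}\le A\inf_{c\in\mathbb R}\|f-c\|_{L^q(I_{j,k})}. \tag{2.3}$$

Put $P_kf:=\sum_jd_{j,k}\phi_{j,k}$ and $P_{-1}f:=0$, and define $c_{j,k}$ by

$$P_kf-P_{k-1}f=\sum_jc_{j,k}\phi_{j,k}. \tag{2.4}$$

*2) Refinable functions of order $r$.* Let $\phi$ be bounded and compactly supported. Let $V_k$ be the span, on $I$, of those $\phi_{j,k}:=\phi(2^k\cdot-j)$ that are not zero almost everywhere there. Assume that $\Pi_r\subset V_0\subset V_1\subset\cdots$ and that the $\phi_{j,0}$ are linearly independent on $I$.

By rescaling, the $\phi_{j,k}$ that do not vanish on a given dyadic square of level $k$ are independent on it. Each $v\in V_k$ therefore has unique coefficients $\lambda_{j,k}(v)$. Since quasi-norms on a finite-dimensional space are equivalent,

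$$|\lambda_{j,k}(v)|^q\le C4^k\int_{J_{j,k}}|v|^q. \tag{2.5}$$

Define $c_{j,k}$ by (2.4), where the functions $P_kf=\sum_jd_{j,k}\phi_{j,k}$ are near-best either globally,

$$\|f-P_kf\|_q\le A\inf_{v\in V_k}\|f-v\|_q, \tag{2.6}$$

or locally, in the sense that

$$|d_{j,k}-\lambda_{j,k}(w)|^q\le A4^k\int_{J_{j,k}}|f-w|^q\qquad\text{for all }w\in\Pi_r. \tag{2.7}$$

Projectors that are uniformly bounded on $L^q(I)$ satisfy (2.6). This includes nonlinear ones with $P_k(f+v)=P_kf+v$ for $v\in V_k$. Condition (2.7) accommodates quasi-interpolants of near-best piecewise polynomials, as in [7, Section III-F].

*3) Orthogonal wavelets of order $r$.* Let $\{\phi_{j,k}\}$ be a localized orthogonal basis of $L^2(I)$ whose members with $k\ge1$ are orthogonal to $\Pi_r$, and let

$$c_{j,k}:=\int_If\phi_{j,k}\Big/\int_I\phi_{j,k}^2 .$$

Here $j$ also records the type of the wavelet, and the coarse scaling functions are assigned to level $0$. Examples are the Haar basis and tensor products of Daubechies wavelets adapted to the interval [4].

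The treatment of the boundary is left open in [7]. We have defined the decompositions on $I$ itself. The alternative of extending $f$ and expanding it on the plane is discussed at the end of the Appendix.

### C. Quantization and Error Bounds

*Algorithm 1 (Quantization [7]):* Given $\epsilon>0$, take any numbers $\tilde c_{j,k}$ such that

$$\|(c_{j,k}-\tilde c_{j,k})\phi_{j,k}\|_p\le\epsilon,$$

with $\tilde c_{j,k}=0$ whenever $\|c_{j,k}\phi_{j,k}\|_p<\epsilon$. Let $\tilde f:=\sum\tilde c_{j,k}\phi_{j,k}$, and let $\mathcal N$ be the number of nonzero $\tilde c_{j,k}$.

*Theorem 1 (Error Bounds for Piecewise Constants):* Assume (2.1), let $r=1$, and use decomposition 1). There are constants $C_1$ and $C_2$, depending only on $p$, $\alpha$, and $A$, such that for every $f\in B_q^{\alpha,r}(L^q(I))$ and $N>0$, Algorithm 1 with $\epsilon=N^{-1/q}$ gives

$$\mathcal N\le C_1N\|f\|_{\alpha,r}^q, \tag{2.8}$$

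$$\|f-\tilde f\|_p\le C_2N^{-\alpha/2}\|f\|_{\alpha,r}^{q/p}, \tag{2.9}$$

and, if $\mathcal N\ne0$,

$$\|f-\tilde f\|_p\le C_1^{\alpha/2}C_2\,\mathcal N^{-\alpha/2}\|f\|_{\alpha,r}. \tag{2.10}$$

*Theorem 2 (Error Bounds for Wavelets of Order $r$):* Assume (2.1) and let $r\ge1$. The conclusions of Theorem 1 hold a) for decomposition 2), and b) for decomposition 3) if $p>1$. The constants now depend also on $r$ and the localized family.

Theorem 1 is Theorem 6 of [7], for the full range of $p$ and $\alpha$. Theorem 2 with $r>\alpha$ is Theorem 1 of [7], with the standing hypotheses written out. (For integer $\alpha$, the polynomial and Fourier forms of the order condition in [7] differ by one degree. We follow the Fourier form, $r>\alpha$.)

Because $\alpha q/2+q/p=1$, inequality (2.10) follows on eliminating $N$ between (2.8) and (2.9). Only those two need proof. From now on, $C$ denotes constants that depend only on the fixed exponents, $r$, $A$, and the families in use.

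## III. Mathematics of the Pointwise Method

### A. The Resolution at a Point

Call a nonnegative $g\in L^q(I)$ a *majorant* of the coefficients $c_{j,k}$ if

$$|c_{j,k}|\le2^{-k\alpha}g(x)\qquad\text{for all }j,k\text{ and all }x\in J_{j,k}. \tag{3.1}$$

*Lemma 1:* If the $\phi_{j,k}$ are localized and $g$ is a majorant, then Algorithm 1 gives

$$\mathcal N\le C\epsilon^{-q}\|g\|_q^q,\qquad \Big\|\sum_{j,k}|(c_{j,k}-\tilde c_{j,k})\phi_{j,k}|\Big\|_p^p\le C\epsilon^{p-q}\|g\|_q^q. \tag{3.2}$$

For $\epsilon=N^{-1/q}$ we have $\epsilon^{-q}=N$ and $\epsilon^{p-q}=N^{-\alpha p/2}$. To prove either theorem, it is thus enough to *find a majorant with $\|g\|_q\le C\|f\|_{\alpha,r}$ and check that (1.1) holds almost everywhere.*

Splitting a sum at a scale that depends on the point is Hedberg's device [15]. In this discrete form it is also the proof of Oru's interpolation lemma; see [3]. Majorants like (3.1) belong to the theory of maximal functions measuring smoothness [10], and DeVore [5] used a maximal function to count the intervals in an adaptive partition. The first bound in (3.2) is a discrete relative of an embedding of Domínguez *et al.* [12, Theorem 1.4], whose spaces describe $n$-term approximation when $q>1$ [12, Theorem 1.16]. What we add is the observation that a single crossing scale gives both bounds, for all exponents and every admissible quantization.

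### B. Piecewise Constants

For decomposition 1), both requirements follow from the inequality

$$|P_kf(x)-f(x)|\le C2^{-k\alpha}G(x),\qquad G(x)^q:=\int_I\frac{|f(y)-f(x)|^q}{|y-x|^{2+\alpha q}}\,dy. \tag{3.3}$$

It is obtained by using the constant $f(x)$ as a competitor in (2.3). No norm equivalence, embedding theorem, or sorting of coefficients enters, and the cases $p\le1$ and $p>1$ are not distinguished. The function $G$ is the inner integral of the Gagliardo seminorm. It plays a similar role in a proof of the fractional Sobolev inequality attributed to Brezis.

### C. Wavelets of Higher Order

For Theorem 2 we build the majorant from the coefficients. Set

$$\|c\|_{p,q}:=\Big(\sum_{j,k}\big(2^{-2k/p}|c_{j,k}|\big)^q\Big)^{1/q}.$$

*Corollary 1:* Let $0<q<p<\infty$, define $\alpha$ by (2.1), and let the $\phi_{j,k}$ be localized. If $\|c\|_{p,q}<\infty$, then there is a majorant with $\|g\|_q\le C\|c\|_{p,q}$, and

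$$\Big\|\sum_{j,k}|c_{j,k}\phi_{j,k}|\Big\|_p\le C\|c\|_{p,q}. \tag{3.4}$$

The coefficients are controlled by the local errors of polynomial approximation,

$$E(f,J)_s:=\inf_{w\in\Pi_r}\Big(\frac1{|J|}\int_J|f-w|^s\Big)^{1/s}.$$

*Lemma 2:* If $0<s<p$, the squares $J_{j,k}$ are regular, and $f\in B_q^{\alpha,r}(L^q(I))$, then

$$\|f\|_s^q+\sum_{j,k}\big(2^{-2k/p}E(f,J_{j,k})_s\big)^q\le C\|f\|_{\alpha,r}^q. \tag{3.5}$$

Estimates of this kind are known [8], [9]. They are usually derived from Whitney's theorem and the equivalence of ordinary and averaged moduli of smoothness. For $q<1$, Whitney's theorem is itself substantial; see [13] for a proof of one version through Marchaud's inequality and compactness in $L^q$. We use none of these results. We sample $f$ on nested grids, where Whitney's inequality is a statement of linear algebra, and average over the position of the grids.

The use of equally spaced samples goes back to Whitney [21] and, for $q<1$, to Storozhenko and Kryakin [18]. Averaging over shifted grids is familiar from work of Runovskii [17]. The passage from polynomials to $V_k$ in the proof of Theorem 2 is the standard quasi-interpolant argument [2].

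## Appendix
## Proofs of the Results

*Proof of Lemma 1:* Let $R:=(g/\epsilon)^{q/2}$, so that $\int_IR^2=\epsilon^{-q}\|g\|_q^q$.

1) If $\tilde c_{j,k}\ne0$ and $x\in J_{j,k}$, then by (2.2) and (3.1),

$$\epsilon\le\|c_{j,k}\phi_{j,k}\|_p\le C2^{-k\alpha}2^{-2k/p}g(x)=C2^{-2k/q}g(x).$$

That is, $2^k\le CR(x)$. Since $4^k|J_{j,k}|\ge1$,

$$\mathcal N\le\int_I\sum_{\tilde c_{j,k}\ne0}4^k\chi_{J_{j,k}}(x)\,dx\le L\int_I\sum_{2^k\le CR(x)}4^k\,dx\le C\int_IR^2 .$$

2) By (2.2), $|c_{j,k}-\tilde c_{j,k}|\le C\epsilon2^{2k/p}$. Also $|c_{j,k}-\tilde c_{j,k}|\le|c_{j,k}|$, because either $\tilde c_{j,k}=0$ or $\|c_{j,k}\phi_{j,k}\|_p\ge\epsilon$. Where $0<g(x)<\infty$, we have $R^{-\alpha}g=\epsilon R^{2/p}$, and so

$$\sum_{j,k}|(c_{j,k}-\tilde c_{j,k})\phi_{j,k}(x)|\le C\sum_{2^k\le R(x)}\epsilon2^{2k/p}+C\sum_{2^k>R(x)}2^{-k\alpha}g(x)\le C\epsilon R(x)^{2/p}.$$

Where $g(x)=0$, the left side vanishes. Raise to the power $p$ and integrate. □

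*Proof of Theorem 1:* Let $x\in Q:=I_{j,k}$. Average the inequality

$$|d_{j,k}-f(x)|^q\le2^q\big(|d_{j,k}-f(y)|^q+|f(y)-f(x)|^q\big)$$

over $y\in Q$, and apply (2.3) with $c=f(x)$. Since $|y-x|\le2^{1-k}$ on $Q$,

$$|d_{j,k}-f(x)|^q\le C4^k\int_Q|f(y)-f(x)|^q\,dy\le C2^{-k\alpha q}G(x)^q .$$

This is (3.3). With $y=x+h$ and polar coordinates,

$$\int_IG^q=\int_{\mathbb R^2}\frac{\|\Delta_h^1f\|_q^q}{|h|^{2+\alpha q}}\,dh\le2\pi\|f\|_{\alpha,1}^q .$$

Hence $G$ is finite almost everywhere, and (1.1) holds there by (3.3). Finally, $c_{j,k}=P_kf(x)-P_{k-1}f(x)$ for $x\in I_{j,k}$. Thus $g:=C(G+|f|)$ is a majorant, the term $|f|$ accounting for $k=0$. Lemma 1 finishes the proof. □

*Proof of Corollary 1:* Take

$$g^q:=\sum_{j,k}2^{k\alpha q}|c_{j,k}|^q\chi_{J_{j,k}}.$$

Then (3.1) holds, and $\|g\|_q\le C\|c\|_{p,q}$ because $2^{k\alpha q}4^{-k}=2^{-2kq/p}$. For (3.4), assume that $c\ne0$ and put $\epsilon:=\sup\|c_{j,k}\phi_{j,k}\|_p\le C\|c\|_{p,q}$. Algorithm 1 then allows all $\tilde c_{j,k}$ to be zero, and (3.2) gives (3.4). □

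*Proof of Lemma 2:* The left side of (3.5) is nondecreasing in $s$, so assume that $q<s<p$. Then $\beta:=2/q-2/s$ lies in $(0,\alpha)$. Let $n:=2r^2$, and let $H$ be the finite set $n^{-1}\mathbb Z^2\cap(-1,1)^2$. We first show that

$$E(f,I)_s^q\le C\sum_{m\ge0}2^{m\beta q}\sum_{h\in H}\|\Delta^r_{2^{-m}h}f\|_q^q. \tag{A.1}$$

1) *A finite grid.* For a function $u$ on $X:=\{0,\dots,n-1\}^2$, let $D(u)$ be the maximum of $|\Delta_h^ru(y)|$ over the progressions $y,y+h,\dots,y+rh$ in $X$.

Suppose that $D(u)=0$. The differences along the axes show that $u$ is the restriction of a polynomial $U$ of degree less than $r$ in each variable. The polynomial $\Delta_h^rU(y)$ has degree less than $r$ in each of $y_1,y_2,h_1,h_2$. It vanishes on $\{0,\dots,r-1\}^4$, and hence identically. Replacing $h$ by $\tau h$, dividing by $\tau^r$, and letting $\tau\to0$ gives $(h\cdot\nabla)^rU=0$ for all $h$. So $U\in\Pi_r$.

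Thus $D$ is a norm on the finite-dimensional space of functions on $X$ modulo $\Pi_r$, and therefore

$$\min_{w\in\Pi_r}\max_X|u-w|\le CD(u). \tag{A.2}$$

2) *Nested grids.* For $z\in I$, let $\Lambda_m:=z+2^{-m}n^{-1}\mathbb Z^2$. These lattices increase with $m$, and for measurable $F\ge0$,

$$\int_I\sum_{y\in\Lambda_m}F(y)\,dz=n^24^m\int_{\mathbb R^2}F. \tag{A.3}$$

A dyadic square $Q$ of level $m$ contains the $n\times n$ grid $X_Q:=Q\cap\Lambda_m$. Let $D_Q$ be the maximum of $|\Delta_h^rf(y)|$ over the progressions in $X_Q$. By (A.2), some $w_Q\in\Pi_r$ satisfies $|f-w_Q|\le CD_Q$ on $X_Q$.

If $Q'$ is a child of $Q$, then $X_Q\cap Q'$ is an $r^2\times r^2$ subgrid of $X_{Q'}$. On this subgrid,

$$|w_{Q'}-w_Q|\le C(D_Q+D_{Q'}).$$

By Lagrange interpolation in each variable, the same bound, with a larger $C$, holds on all of $Q'$. Likewise, for $x\in Q$, interpolation of the polynomial $w_Q-f(x)$ gives

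$$|w_Q(x)-f(x)|\le CD_Q+C\eta_m(x,z),\qquad\eta_m(x,z):=\max_{y\in X_Q}|f(y)-f(x)|.$$

The constants do not depend on $z$ or $m$. Telescoping along the dyadic squares that contain $x$, we obtain for every $m$

$$|f(x)-w_I(x)|\le C\sum_QD_Q\chi_Q(x)+C\eta_m(x,z), \tag{A.4}$$

where the sum runs over all dyadic subsquares of $I$.

3) *Averaging.* By (A.3) and the continuity of translation in $L^q$,

$$\int_I\int_I\eta_m^q\,dz\,dx\le C\omega_1(f,2^{1-m})_q^q\longrightarrow0 .$$

Fatou's lemma gives $\liminf_m\eta_m=0$ for almost every $(x,z)$, and there the last term of (A.4) can be dropped. Apply (3.4) with $s$ in place of $p$. For almost every $z$,

$$E(f,I)_s^q\le C\sum_{m\ge0}2^{-2mq/s}\sum_{Q\text{ of level }m}D_Q^q .$$

Bounding each maximum by a sum and using (A.3) again, we have

$$\int_I\sum_{Q\text{ of level }m}D_Q^q\,dz\le n^24^m\sum_{h\in H}\|\Delta^r_{2^{-m}h}f\|_q^q .$$

Since $2^{-2mq/s}4^m=2^{m\beta q}$, integration in $z$ proves (A.1).

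4) *Summation.* Rescale (A.1) to $J_{j,k}$. The steps become $\ell_k2^{-m}h$, which do not depend on $j$. The squares of level $k$ overlap at most $L$ times, so

$$4^{-k}\sum_jE(f,J_{j,k})_s^q\le C\sum_{m\ge0}2^{m\beta q}\omega_r(f,2L2^{-k-m})_q^q .$$

Multiply by $2^{k\alpha q}$, sum over $k$, and put $i=k+m$. The sum in (3.5) is then at most

$$C\sum_{m\ge0}2^{m(\beta-\alpha)q}\sum_{i\ge0}2^{i\alpha q}\omega_r(f,2L2^{-i})_q^q\le C\|f\|_{\alpha,r}^q,$$

because $\beta<\alpha$ and $\omega_r$ is nondecreasing. In the same way, $E(f,I)_s\le C\|f\|_{\alpha,r}$. For $w\in\Pi_r$ we have $\|w\|_s\le C\|w\|_q\le C(\|f\|_q+\|f-w\|_s)$. Hence

$$\|f\|_s\le C\big(\|f\|_q+E(f,I)_s\big), \tag{A.5}$$

which bounds the remaining term. □

*Proof of Theorem 2:* By Corollary 1 and Lemma 1, it suffices to show that

$$\|c\|_{p,q}\le C\|f\|_{\alpha,r} \tag{A.6}$$

and that the sum of (1.1), which then converges absolutely almost everywhere, is $f$.

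a) Assume first (2.7). For each dyadic square $Q$ of level $k$, choose a square $Q^*\subset I$ of side $\min(1,3L2^{-k})$ that contains $Q$ and all $J_{j,k}$ that meet $Q$. The $Q^*$ form a regular family. For $w\in\Pi_r$,

$$P_kf-w=\sum_j\big(d_{j,k}-\lambda_{j,k}(w)\big)\phi_{j,k},$$

so (2.7) gives $\int_Q|f-P_kf|^q\le C\int_{Q^*}|f-w|^q$. Take the infimum over $w$, sum over $Q$ and $k$, and apply Lemma 2 with $s=q$:

$$\sum_{k\ge0}2^{k\alpha q}\|f-P_kf\|_q^q\le C\|f\|_{\alpha,r}^q. \tag{A.7}$$

Condition (2.7) can always be met with a fixed constant. Indeed, let $w_{j,k}\in\Pi_r$ be a best approximation to $f$ in $L^q(J_{j,k})$, take $d_{j,k}:=\lambda_{j,k}(w_{j,k})$, and apply (2.5) to $w_{j,k}-w$. Comparison with this choice shows that (A.7) also holds under (2.6).

In either case $P_kf\to f$ in $L^q(I)$, which identifies the sum. By (2.4) and (2.5),

$$4^{-k}\sum_j|c_{j,k}|^q\le C\big(\|f-P_kf\|_q^q+\|f-P_{k-1}f\|_q^q\big).$$

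Multiplying by $2^{k\alpha q}$ and summing, we obtain (A.6) from (A.7).

b) Since $p>1$, Lemma 2 applies with $s=1$. In particular, $f\in L^1(I)$. The at most $L$ coefficients of level $0$ are bounded by $C\|f\|_1$. For $k\ge1$, orthogonality to $\Pi_r$ gives $|c_{j,k}|\le CE(f,J_{j,k})_1$. Thus (3.5) gives (A.6).

By (3.4), the series (1.1) is dominated by an integrable function. If $f^*$ is its sum, then $f-f^*$ is orthogonal to every $\phi_{j,k}$. A Lipschitz function has coefficients $O(2^{-k})$, so its orthogonal expansion converges to it in $L^\infty(I)$. Hence $f-f^*$ is orthogonal to all Lipschitz functions, and $f=f^*$ almost everywhere. □

*Remark (Expansions on the Plane):* Let $r>\alpha$. By [11], $f$ has an extension $F$ whose norm in $B_q^\alpha(L^q(\mathbb R^2))$ is at most $C\|f\|_{\alpha,r}$. One may expand $F$ on the plane and restrict the series to $I$. The bound for the sum in (3.5) holds on $\mathbb R^2$ with the same proof, and only the following changes are needed.

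In case a), assume that $\Pi_r\subset V_0\subset V_1$ on the plane and that no nontrivial combination, finite or infinite, of the translates of $\phi$ vanishes there. By [1], the $j$th coefficient of a combination is then determined by its restriction to a square of fixed size about $j$. This gives (2.5) once the $J_{j,k}$ are enlarged by a fixed factor.

In case b), for Daubechies wavelets with $r$ vanishing moments, bound the coefficients of level $0$ by applying (A.5) on each $J_{j,0}$, with $\max(1,q)<s<p$. The partial sums converge locally in $L^1$, as they do for every locally integrable function.

In both cases (A.6) follows, and Corollary 1 and Lemma 1, applied to the restricted series, give (2.8)–(2.10).
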